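# A Converse to System Level Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level synthesis provides convex classes of controllers that can be implemented by exchanging few signals. We determine all such classes for discrete time, finite dimensional, linear time invariant systems, up to an explicit overhead in communication. Fix a plant and an architecture of delayed channels, each carrying one real number per time step. Every convex set of closed loop responses implementable on this architecture lies in a *tangent class*: one fixed controller, modified by one free stable filter per node. Conversely, every tangent class is affine, and can be implemented with two copies of the architecture plus the channels needed to simulate the plant. Neither multiplicity can be lowered for a parameterization by free filters. We then bound what any convex class can achieve. For stable plants on large grids of dimension $D\ge2$, with one sensor, one actuator and bounded coupling per node, we give a family of local tracking costs for which a convex class chosen before the cost needs on the order of $\log^{D/2}(1/\varepsilon)$ additional channels per link to guarantee cost $\varepsilon$. A locality constraint attains this rate. Without convexity, one additional channel per link gives zero cost.

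#### Preliminaries & Notation

Transfer matrices and transformed signals are written in boldface. The symbol $\mathcal{RH}_\infty$ stands for the stable proper real-rational transfer matrices, with sizes fixed by context. For $\mathbf G=\sum_{t\ge0}G[t]z^{-t}$ we put $\|\mathbf G\|_{\mathcal H_2}^2=\sum_t\|G[t]\|_F^2$. The rank of a transfer matrix is taken over the rational functions, and bounds the rank of each of its values. "Block diagonal" always refers to the partition into nodes.

## I. Introduction

Much of optimal control rests on choosing coordinates in which the admissible designs form a convex set. For centralized linear time invariant (LTI) control, the Youla parameterization [2] supplies these coordinates, and turns many closed loop specifications into convex constraints [3]. For a subspace constraint on the transfer matrix of the controller, the reach of this method is known exactly: quadratic invariance (QI) is sufficient for convexity [4], and it is also necessary [5].

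In a large network, however, the transfer matrix says little about the expense of running a controller. A dense transfer matrix may be produced by nodes that exchange only a few signals. Wang, Matni and Doyle [1] therefore placed structure on the *internal realization*. Their system level synthesis (SLS) imposes system level constraints (SLCs), such as locality, on the closed loop response, and passes them on to a particular implementation. They described the result as the largest class then known to admit a convex characterization. This invites a converse: if every implementation is allowed, which convex classes of controllers can be run with limited communication?

Subsequent work shows that locality of the closed loop is not the whole answer. It can be infeasible when communication is slow [6], and it can exclude useful structured controllers [7], [8]. Sparsity invariance gives other convex restrictions [9]. If messages may have arbitrary dimension, realizability on a graph compatible with the plant is itself a convex requirement [10], [11], but it then places no limit on the number of signals exchanged. A recent converse of Lee [12] determines when certain changes of variables in matrix inequalities preserve a subspace of gains. We know of no converse that covers all convex classes and all implementations on a given set of channels.

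This paper proves one. The idea is to differentiate the closed loop response with respect to the gains inside the nodes. At a typical member of a convex class, this derivative reaches every direction in which the class extends, however that member is implemented. The derivative can itself be computed by a second copy of the network. A single controller therefore determines an affine, locally implementable family containing the entire class.

### A. Contributions

For discrete time, finite dimensional LTI plants and controllers, we

- prove that every convex set of responses implementable on an architecture $\mathcal A$ lies in the tangent class of one controller on $\mathcal A$, with no assumption of QI, localizability, open loop stability or bounded controller order;
- implement every such tangent class on $2\mathcal A+\mathcal P$, where $\mathcal P$ consists of the channels needed to simulate the plant;
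- show that the coefficients $2$ and $1$ are both optimal among parameterizations by free filters;
- prove a lower bound on the communication needed by every cost-independent convex class for a family of tracking problems with stable plants, and match it on large grids of dimension at least two.

Near-optimality of localized controllers has been studied in [13], [14]. The last item goes in the other direction, by limiting all competing convex classes.

Several ideas are borrowed. The implementation is internal model control [15] around a nominal controller, in the networked form used by Rantzer [11]. For spaces of matrices of bounded rank, the tangent space argument and its factor of two go back to Flanders [16]; see also [17]. The exterior product matrices in our sharpness proof are those of Derksen and Makam [18].

### B. Paper Structure

Section II defines architectures and convex classes. Section III states and proves the main theorem. Section IV shows that its overhead is necessary, and Section V quantifies the communication that convexity requires. Section VI concludes. Two auxiliary lemmas are proved in the appendices.

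## II. Preliminaries

### A. System Model

The plant is

$$x[t+1]=Ax[t]+B_2u[t]+\delta_x[t],\qquad y[t]=C_2x[t]+\delta_y[t].\tag{1}$$

The vectors $x,u,y$ are partitioned among $n$ nodes, and some of the parts may be empty. We write $A_{ij},B_{ij},C_{ij}$ for the blocks of $A,B_2,C_2$, and $\delta=(\delta_x,\delta_y)$. As in [1], the *system response* of a controller is the map

$$\begin{bmatrix}\mathbf x\\ \mathbf u\end{bmatrix}=\mathbf\Phi\boldsymbol\delta,\qquad \mathbf\Phi=\begin{bmatrix}\mathbf R&\mathbf N\\ \mathbf M&\mathbf L\end{bmatrix}.$$

It is an affine function of its block $\mathbf L$, because

$$\mathbf N=(zI-A)^{-1}B_2\mathbf L,\quad \mathbf M=\mathbf LC_2(zI-A)^{-1},\quad \mathbf R=(zI-A)^{-1}(I+B_2\mathbf M).\tag{2}$$

### B. Controller Architectures

A *channel* carries one real number per time step from one node to another, with a fixed integer delay $\tau\ge0$. An *architecture* $\mathcal A$ is a finite multiset of channels. Sums and multiples of architectures are taken as multisets.

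Node $i$ runs an arbitrary LTI system with a state $\xi_i$ of finite dimension $k_i$. Collect what it reads and what it writes at time $t$ in

$$s_i[t]=(y_i[t],\ \text{signals received},\ \xi_i[t]),\qquad a_i[t]=(u_i[t],\ \text{signals sent},\ \xi_i[t+1]).$$

The node is then described by a real matrix, $a_i=\Theta_is_i$. We call $\Theta=\operatorname{diag}(\Theta_1,\dots,\Theta_n)$, together with $\mathcal A$ and the orders $k_i$, an *implementation*.

An implementation is *stabilizing* if two conditions hold. The instantaneous equations created by channels of zero delay are uniquely solvable, and the closed loop is asymptotically stable. Here the closed loop state consists of $x$, all the $\xi_i$, and the signals in transit. We denote by $\operatorname{Resp}(\mathcal A)$ the set of responses of stabilizing implementations on $\mathcal A$, over all orders.

The *plant architecture* $\mathcal P$ contains, from each node $j$ to each node $i\neq j$,

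- $\operatorname{rank}[A_{ij}\ \ B_{ij}]$ channels of delay one, and
- $\operatorname{rank}C_{ij}$ channels of delay zero.

It is sparse whenever the plant is.

### C. Convex Classes

A *convex class* is a nonempty convex set of stable system responses. Every feasible convex SLC defines one. One might hope to obtain more through a nonlinear change of variables. The next proposition rules this out for parameterizations that must handle all $\mathcal H_2$ matching costs.

**Proposition 1.** *Let $\mathbf\Psi$ map a nonempty convex set $\mathcal X$ to stable responses, continuously in $\mathcal H_2$ along segments. Suppose that $\|\mathbf\Psi(\cdot)-\mathbf T\|_{\mathcal H_2}$ is quasiconvex for every $\mathbf T\in\mathcal{RH}_\infty$. Then $\mathbf\Psi(\mathcal X)$ is a convex class.*

*Proof.* Let $v$ lie on the segment from $v_0$ to $v_1$. Apply quasiconvexity with $\mathbf T=-c\mathbf X$, square, subtract $c^2\|\mathbf X\|_{\mathcal H_2}^2$, divide by $2c$, and let $c\to\infty$. This gives

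$$\langle\mathbf\Psi(v),\mathbf X\rangle\le\max_{j=0,1}\langle\mathbf\Psi(v_j),\mathbf X\rangle\qquad\text{for all }\mathbf X\in\mathcal{RH}_\infty.$$

By separation in the span of these three responses, $\mathbf\Psi(v)$ lies on the segment from $\mathbf\Psi(v_0)$ to $\mathbf\Psi(v_1)$. By continuity, every point of that segment is attained. ∎

### D. Closed loop locality does not capture every convex class

**Example 1.** Consider the chain $x_i[t+1]=\frac12x_{i-1}[t]+u_i[t]+\delta_{x,i}[t]$, with $x_0=0$ and $C_2=I$. Allow any number of channels of delay one between neighbors. After a unit impulse in $\delta_{x,1}$ at time $0$, induction shows that all signals at node $i$ vanish before time $i$, and that $x_i[i]=2^{1-i}$. Hence $\mathbf R_{n1}\ne0$ for every controller, and no SLC that confines this disturbance is feasible.

On the other hand, the responses with diagonal $\mathbf L\in\mathcal{RH}_\infty$ form a convex class. Internal model control implements all of them with one channel per link.

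We now show that, once a fixed controller has been attached to the plant, every convex class is contained in one of this second kind.

## III. Tangent Parameterization

### A. Main Result

Fix an architecture and the node orders. The plant, the channels and the node memories form an open loop system

$$\begin{bmatrix}\mathbf x\\ \mathbf u\end{bmatrix}=\mathbf G_{11}\boldsymbol\delta+\mathbf G_{12}\mathbf a,\qquad \mathbf s=\mathbf G_{21}\boldsymbol\delta+\mathbf G_{22}\mathbf a,$$

where the $\mathbf G_{ij}$ are proper, rational and independent of $\Theta$. Let $\Theta$ be stabilizing, and close the loop with an additional input $\eta$, so that $a=\Theta s+\eta$. Then

$$\begin{bmatrix}\mathbf x\\ \mathbf u\end{bmatrix}=\mathbf\Phi(\Theta)\boldsymbol\delta+\mathbf U\boldsymbol\eta,\qquad \mathbf s=\mathbf V\boldsymbol\delta+\mathbf W\boldsymbol\eta.\tag{3}$$

All four maps are stable, and

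$$\begin{aligned}\mathbf\Phi(\Theta)&=\mathbf G_{11}+\mathbf G_{12}\Theta(I-\mathbf G_{22}\Theta)^{-1}\mathbf G_{21},\\ \mathbf U&=\mathbf G_{12}(I-\Theta\mathbf G_{22})^{-1},\qquad \mathbf V=(I-\mathbf G_{22}\Theta)^{-1}\mathbf G_{21}.\end{aligned}\tag{4}$$

Differentiating the first line in the direction of a constant block diagonal matrix $Q$ gives

$$\frac{d}{d\sigma}\mathbf\Phi(\Theta+\sigma Q)\Big|_{\sigma=0}=\mathbf UQ\mathbf V.\tag{5}$$

**Definition 1.** The *tangent class* of a stabilizing implementation $\Theta$ is the affine space

$$\mathcal T(\Theta)=\{\mathbf\Phi(\Theta)+\mathbf U\mathbf Q\mathbf V:\ \mathbf Q=\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_n)\in\mathcal{RH}_\infty\}.$$

Given responses $\mathbf\Phi_0,\dots,\mathbf\Phi_r$, we write

$$\mathbf\Gamma_l=\mathbf\Phi_l-\mathbf\Phi_0,\qquad \mathbf\Phi^\lambda=\mathbf\Phi_0+\sum_{l=1}^r\lambda_l\mathbf\Gamma_l\quad(\lambda\in\mathbb R^r).$$

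The *simplex* is the set of $\lambda\ge0$ with $\sum_l\lambda_l\le1$.

**Theorem 1.** *For every plant (1), the following hold.*

*(a) Every convex class $\mathcal S$ contains responses $\mathbf\Phi_0,\dots,\mathbf\Phi_r$ with this property: for almost every $\lambda$ in the simplex, every stabilizing implementation $\Theta$ of $\mathbf\Phi^\lambda$, on any architecture and of any orders, satisfies $\mathcal S\subseteq\mathcal T(\Theta)$.*

*(b) If $\Theta$ is a stabilizing implementation on $\mathcal A$, then $\mathcal T(\Theta)\subseteq\operatorname{Resp}(2\mathcal A+\mathcal P)$.*

*In particular, for every convex class $\mathcal S\subseteq\operatorname{Resp}(\mathcal A)$ there is a stabilizing $\Theta$ on $\mathcal A$ such that*

$$\mathcal S\ \subseteq\ \mathcal T(\Theta)\ \subseteq\ \operatorname{Resp}(2\mathcal A+\mathcal P).\tag{6}$$

The class $\mathcal S$ may be infinite dimensional. Its members may have unbounded orders, and their implementations need not be related to one another. We prove the two parts in turn.

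#### Necessity

We first treat finitely many directions, using two standard facts. Every real algebraic set is a finite union of smooth submanifolds [20, Prop. 2.9.10]. By Sard's theorem [21], for a smooth map from a manifold to $\mathbb R^r$, the points at which the differential is not onto have an image of measure zero.

**Lemma 1.** *For any stable responses $\mathbf\Phi_0,\dots,\mathbf\Phi_r$ there is a null set $\mathcal N\subset\mathbb R^r$ with the following property. If $\lambda\notin\mathcal N$ and $\Theta$ is any stabilizing implementation of $\mathbf\Phi^\lambda$, then there are constant block diagonal matrices $Q_l$ with*

$$\mathbf\Gamma_l=\mathbf UQ_l\mathbf V,\qquad l=1,\dots,r.\tag{7}$$

*Proof.* There is nothing to prove if $r=0$. There are countably many choices of architecture and orders, so it suffices to construct a null set for one such choice.

The stabilizing matrices $\Theta$ then form an open subset $\Omega$ of a finite dimensional space of block diagonal matrices. Indeed, unique solvability means that $I-\mathbf G_{22}(\infty)\Theta$ is invertible, and where this holds the closed loop state matrix is continuous in $\Theta$.

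For $\Theta\in\Omega$, the rational function $\det(I-\mathbf G_{22}\Theta)$ is nonzero. By (4), the equation $\mathbf\Phi(\Theta)=\mathbf\Phi^\lambda$ is therefore equivalent to

$$\det(I-\mathbf G_{22}\Theta)\,(\mathbf\Phi^\lambda-\mathbf G_{11})=\mathbf G_{12}\Theta\operatorname{adj}(I-\mathbf G_{22}\Theta)\,\mathbf G_{21}.$$

Both sides are polynomial in $(\lambda,\Theta)$, with coefficients rational in $z$. Clearing a common denominator and comparing powers of $z$ yields finitely many real polynomial equations. Thus

$$\mathcal Z=\{(\lambda,\Theta)\in\mathbb R^r\times\Omega:\ \mathbf\Phi(\Theta)=\mathbf\Phi^\lambda\}$$

is the intersection of a real algebraic set with an open set. It is therefore a finite union of smooth manifolds $\mathcal Z_j$. Let $\mathcal N$ be the union of the critical values of the projections $(\lambda,\Theta)\mapsto\lambda$ on these manifolds. It is null by Sard's theorem.

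Now let $\lambda\notin\mathcal N$ and $(\lambda,\Theta)\in\mathcal Z_j$. The differential of the projection is onto at this point. For each $l$ there is thus a smooth curve $(\lambda(\sigma),\Theta(\sigma))$ in $\mathcal Z_j$ that passes through $(\lambda,\Theta)$ at $\sigma=0$, with $\lambda'(0)$ equal to the $l$th unit vector. Along the curve, $\mathbf\Phi(\Theta(\sigma))=\mathbf\Phi^{\lambda(\sigma)}$. Differentiating at $\sigma=0$, for each fixed $z$ with $|z|>1$, and using (5) gives (7) with $Q_l=\Theta'(0)$. ∎

To pass to an infinite dimensional class, we allow stable filters as coefficients.

*Proof of Theorem 1(a).* The scalar functions in $\mathcal{RH}_\infty$ form a principal ideal domain [19]. The stable matrices of a given size form a free module of finite rank over this ring, so every ascending chain of its submodules terminates.

Fix $\mathbf\Phi_0\in\mathcal S$, and let $\mathcal M$ be the submodule generated by the differences $\mathbf\Phi-\mathbf\Phi_0$ with $\mathbf\Phi\in\mathcal S$. By the chain condition, finitely many of these differences generate $\mathcal M$. Call them $\mathbf\Gamma_l=\mathbf\Phi_l-\mathbf\Phi_0$, $l=1,\dots,r$.

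Take $\lambda$ in the simplex and outside the null set of Lemma 1, and let $\Theta$ be a stabilizing implementation of $\mathbf\Phi^\lambda$. For any $\mathbf\Phi\in\mathcal S$, the difference $\mathbf\Phi-\mathbf\Phi^\lambda$ lies in $\mathcal M$. It therefore equals $\sum_l\mathbf q_l\mathbf\Gamma_l$ for some scalars $\mathbf q_l\in\mathcal{RH}_\infty$. By (7),

$$\mathbf\Phi=\mathbf\Phi(\Theta)+\mathbf U\Big(\sum_l\mathbf q_lQ_l\Big)\mathbf V.\tag{8}$$

The middle factor is stable and block diagonal, so $\mathbf\Phi\in\mathcal T(\Theta)$.

Finally, $\mathbf\Phi^\lambda\in\mathcal S$ by convexity. If $\mathcal S\subseteq\operatorname{Resp}(\mathcal A)$, then $\mathbf\Phi^\lambda$ has a stabilizing implementation on $\mathcal A$, which gives the first inclusion in (6). ∎

**Remark 1.** The exceptional set cannot be dropped. Suppose one channel of zero delay joins a scalar sensor at node 1 to a scalar actuator at node 2, in a stable plant where $u$ does not affect $y$. The constant gains $\mathbf L\in\mathbb R$ form a convex class on this architecture. The implementation $\Theta=0$ of the gain $0$ has a tangent class consisting of a single point.

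#### Sufficiency

The next lemma implements each element of a tangent class exactly, and proves Theorem 1(b).

**Lemma 2.** *Let $\Theta$ be a stabilizing implementation on $\mathcal A$ with orders $k_i$, and let $\mathbf Q\in\mathcal{RH}_\infty$ be block diagonal. Then $\mathbf\Phi(\Theta)+\mathbf U\mathbf Q\mathbf V$ has a stabilizing implementation on $2\mathcal A+\mathcal P$. Node $i$ uses $2k_i+\dim x_i$ states, in addition to those of $\mathbf Q_i$.*

*Proof.* Run two copies of $\Theta$, each with its own channels and memories. Connect the first to the plant. Connect the second, whose signals carry hats, to the model

$$\hat x[t+1]=A\hat x[t]+B_2\hat u[t],\qquad \hat y[t]=C_2\hat x[t].\tag{9}$$

Using a stable realization of each $\mathbf Q_i$, couple the copies by

$$a=\Theta s+\eta,\qquad \hat a=\Theta\hat s+\eta,\qquad \boldsymbol\eta=\mathbf Q(\mathbf s-\hat{\mathbf s}).\tag{10}$$

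*Channels and memory.* The equations (10) are local to the nodes. To run (9), take rank factorizations $[A_{ij}\ \ B_{ij}]=E_{ij}F_{ij}$ for $i\ne j$. Node $j$ sends $F_{ij}(\hat x_j,\hat u_j)$ to node $i$ with delay one. Node $i$ stores $A_{ii}\hat x_i+B_{ii}\hat u_i$ for one step. It obtains the next $\hat x_i$ by adding the received vectors, multiplied by the $E_{ij}$, to the stored vector. The terms $C_{ij}\hat x_j$ are sent in factored form with zero delay. This uses exactly the channels of $\mathcal P$ and the stated memory. It creates no instantaneous loop, because $\hat x[t]$ depends only on stored and delayed values.

*Solvability.* Subtract the hatted equations from the unhatted ones. The input $\eta$ cancels, so the differences obey the original closed loop, with disturbance $\delta$ and no additional input. Given the current state and disturbance, these equations determine $s-\hat s$ uniquely. This determines $\eta$. The hatted equations are those of the original loop with input $\eta$ and no disturbance, so they determine $\hat s$, and with it all remaining signals.

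*Stability.* Let $\delta=0$ and take any initial state. The differences decay exponentially, because $\Theta$ is stabilizing. They drive the stable filters $\mathbf Q_i$, so the filter states and $\eta$ decay exponentially. The hatted loop is stable and is driven only by $\eta$, so its signals decay too. The unhatted signals are sums of decaying signals. The values stored or in transit for (9) are linear functions of the previous $(\hat x,\hat u)$. Hence the full state tends to zero.

*Response.* Applying (3) to the differences gives $\mathbf s-\hat{\mathbf s}=\mathbf V\boldsymbol\delta$, and so $\boldsymbol\eta=\mathbf Q\mathbf V\boldsymbol\delta$. Applying (3) to the unhatted loop then gives the response $\mathbf\Phi(\Theta)+\mathbf U\mathbf Q\mathbf V$. ∎

#### Summary

Tangent classes contain all convex classes on an architecture, and are themselves convex classes on a slightly larger one. The coefficients in (6) do not depend on the size or topology of the network, on the delays, or on the controller orders. Part (a) remains valid when communication is too slow to provide the channels of $\mathcal P$. Only part (b) uses those channels.

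### B. Relation to System Level Synthesis

Regard the stable map $\mathbf W$ in (3) as a new plant, with control $\eta$ and measurement $s$. In (10), $\mathbf Q$ is the closed loop map from noise on this new measurement to the new control. It is thus the block $\mathbf L$ of the new system response. In the language of [1], Theorem 1 says that *once a fixed controller is attached, the single SLC "$\mathbf L$ is block diagonal" is universal.*

Let $\Theta$ be as in (6). For every convex cost $g$, the problem

$$\underset{\mathbf Q_1,\dots,\mathbf Q_n\in\mathcal{RH}_\infty}{\text{minimize}}\quad g\big(\mathbf\Phi(\Theta)+\mathbf U\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_n)\mathbf V\big)\tag{11}$$

is convex, and its value is at most $\inf_{\mathcal S}g$. The same $\Theta$ serves for all $g$. Problem (11) has no equality constraints, so any stable approximation of the filters, such as a finite impulse response truncation, still gives a stabilizing controller with an exactly known response.

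### C. Memory and Degrees of Freedom

The theorem also accounts for limited memory. For $n=1$, the following corollary concerns convex classes of centralized controllers of bounded order.

**Corollary 1.** *Suppose every member of a convex class $\mathcal S$ has a stabilizing implementation on $\mathcal A$ with at most $k_i$ states at node $i$. Then $\mathcal S$ is finite dimensional, and for one such implementation $\Theta$,*

$$\mathcal S\subseteq\{\mathbf\Phi(\Theta)+\mathbf UQ\mathbf V:\ Q\text{ constant and block diagonal}\}.$$

*Every response on the right is implementable on $2\mathcal A+\mathcal P$ with at most $2k_i+\dim x_i$ states at node $i$.*

*Proof.* Take affinely independent $\mathbf\Phi_0,\dots,\mathbf\Phi_r\in\mathcal S$. Choose $\lambda\notin\mathcal N$ in the simplex, and implement $\mathbf\Phi^\lambda$ within the given orders. By (7), $r$ is at most the number of entries of $\Theta$, which is bounded. We may therefore take $r$ maximal. The coefficients in (8) can then be chosen real, and Lemma 2 gives the last claim. ∎

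Let $\mathrm{in}_i$ be $\dim y_i$ plus the number of channels entering node $i$. Let $\mathrm{out}_i$ be $\dim u_i$ plus the number of channels leaving it.

**Corollary 2.** *For every convex class $\mathcal S\subseteq\operatorname{Resp}(\mathcal A)$, the values at $z=2$ of its members lie in a real affine space of dimension at most $\sum_i\mathrm{in}_i\,\mathrm{out}_i$, whatever the controller orders.*

*Proof.* Take $\Theta$ as in (6), and write $\mathbf U\mathbf Q\mathbf V=\sum_i\mathbf U_i\mathbf Q_i\mathbf V_i$. When $\eta=0$, the state $\boldsymbol\xi_i$ is a rational matrix times the other $\mathrm{in}_i$ entries of $\mathbf s_i$. Hence $\operatorname{rank}\mathbf V_i\le\mathrm{in}_i$.

Dually, let $A_i^c$ and $C_i^c$ be the state and output matrices of node $i$. An input added to its state update affects the rest of the loop exactly as if it were filtered by $C_i^c(zI-A_i^c)^{-1}$ and added to the other $\mathrm{out}_i$ entries of $a_i$. Hence $\operatorname{rank}\mathbf U_i\le\mathrm{out}_i$.

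The matrices $\mathbf U_i(2)X\mathbf V_i(2)$, with $X$ real, therefore form a space of dimension at most $\mathrm{in}_i\,\mathrm{out}_i$. ∎

## IV. Sharpness of the Overhead

Call a set of responses *free* if it has the form

$$\Big\{\mathbf\Phi_0+\sum_{l}\mathbf q_l\,\mathbf f_l\mathbf g_l^\top:\ \mathbf q_l\in\mathcal{RH}_\infty\Big\}$$

for finitely many stable vectors $\mathbf f_l,\mathbf g_l$, where the scalar filters $\mathbf q_l$ vary independently. Tangent classes are free. So is every model matching class $\mathbf T_1+\mathbf T_2\mathbf Q\mathbf T_3$ with stable data and a sparsity or delay pattern on $\mathbf Q$.

**Theorem 2.** *For every integer $p\ge1$ there are plants with two nodes for which the following hold.*

*(a) $\mathcal P$ is empty, $\mathcal A$ consists of $b\ge1$ channels from node 1 to node 2, and there is a convex class $\mathcal S\subseteq\operatorname{Resp}(\mathcal A)$ with this property. If $\mathcal S\subseteq\mathcal F\subseteq\operatorname{Resp}(\mathcal B)$ with $\mathcal F$ free, then $\mathcal B$ has at least $\big(2-\frac1{p+1}\big)b$ channels from node 1 to node 2.*

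*(b) $\mathcal A$ is empty, $\mathcal P$ consists of $b\ge1$ channels from node 1 to node 2, and there is a convex class $\mathcal S\subseteq\operatorname{Resp}(\mathcal A)$ with this property. If $\mathcal S\subseteq\mathcal F\subseteq\operatorname{Resp}(\mathcal B)$ with $\mathcal F$ free, and all channels of $\mathcal B$ go from node 1 to node 2, then there are at least $\big(1-\frac2{p+1}\big)b$ of them.*

Thus, even if tangent classes are replaced by arbitrary free classes, (6) cannot hold in general with $\alpha\mathcal A+\beta\mathcal P$ when $\alpha<2$ or $\beta<1$.

For $v\in\mathbb R^m$, let $E_p(v):\Lambda^p\mathbb R^m\to\Lambda^{p+1}\mathbb R^m$ be the map $\omega\mapsto v\wedge\omega$, and put $e_p=\binom mp$. The matrix $E_p(v)$ is linear in $v$ and satisfies $E_p(v)E_{p-1}(v)=0$. For $v\ne0$ it has rank $\binom{m-1}p$, as one sees by taking $v$ as a basis vector. The following lemma is proved in Appendix A.

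**Lemma 3.** *Let $0\le p<m$. A real matrix space that is spanned by matrices of rank one and contains every $E_p(v)$ also contains a matrix of rank $\min(e_p,e_{p+1})$.*

*Proof of Theorem 2.* Both plants have $A=0$. In both cases the blocks $\mathbf L$ of $\mathcal S$ will form a linear space, so $\mathcal S$ is convex by (2). Given a free $\mathcal F\supseteq\mathcal S$, let $\mathcal L$ be the set of values $\mathbf L(2)$ over $\mathcal F$. It is a translate of a space spanned by matrices of rank one. Since it contains $0$, it equals that space.

(a) Let $m=2p+1$ and $b=\binom{2p}p$. Node 1 measures its own unactuated state, of dimension $e_p$. Node 2 actuates its own unmeasured state, of dimension $e_{p+1}=e_p$. Let $\mathcal S$ consist of the responses with $\mathbf L=E_p(v)$. A rank factorization implements each of them on $b$ channels of zero delay.

If $\mathcal B$ has $c$ channels from node 1 to node 2, then $u$ is computed from $c$ scalar signals. Every matrix in $\mathcal L$ thus has rank at most $c$. Lemma 3 gives

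$$c\ge\binom{2p+1}{p}=\frac{2p+1}{p+1}\,b.$$

(b) Let $m=2p$ and $b=e_p$. Node 1 measures its own unactuated state, of dimension $e_{p-1}$, and chooses $u_1\in\mathbb R^b$. Node 2 measures a state obeying $x_2[t+1]=u_1[t]+\delta_{x,2}[t]$, and chooses $u_2\in\mathbb R^{e_{p+1}}$, which drives an unmeasured state of its own. Then $\mathcal P$ consists of $b$ channels from node 1 to node 2.

A controller with $c$ channels, all from node 1 to node 2, has the form

$$\mathbf u_1=\mathbf K_{11}\mathbf y_1,\qquad \mathbf u_2=\mathbf K_{21}\mathbf y_1+\mathbf K_{22}\mathbf y_2,\qquad \operatorname{rank}\mathbf K_{21}\le c.$$

Its response satisfies

$$\mathbf L=\begin{bmatrix}\mathbf K_{11}&0\\ \mathbf K_{21}+z^{-1}\mathbf K_{22}\mathbf K_{11}&\mathbf K_{22}\end{bmatrix}.\tag{12}$$

The static controllers $\operatorname{diag}(E_{p-1}(v),E_p(v))$ use no channels. They are stabilizing, since the interconnection has no feedback loop. By (12), their blocks $\mathbf L$ are $\operatorname{diag}(E_{p-1}(v),E_p(v))$. Let $\mathcal S$ be the set of their responses.

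If $\mathcal B$ has $c$ channels, then (12) gives $\operatorname{rank}(X_{21}-\frac12X_{22}X_{11})\le c$ for every $X\in\mathcal L$. Replace $X$ by $\sigma X$, divide by $\sigma^2$, and let $\sigma\to\infty$. We obtain $\operatorname{rank}(X_{22}X_{11})\le c$.

Lemma 3 applies to the space of blocks $X_{11}$, and separately to the space of blocks $X_{22}$. Each block therefore has full rank outside a proper algebraic subset of $\mathcal L$. So for some $X\in\mathcal L$, both have rank $e_{p-1}=e_{p+1}=\frac p{p+1}b$. Sylvester's rank inequality gives $c\ge\frac{2p}{p+1}b-b$, as claimed. ∎

## V. The Price of Convexity

A parameterization is normally built from the plant and the architecture, and is then used with many different costs. We now ask how well any convex class can perform in this role.

### A. General Formulation

Let $\mathcal G$ be an undirected graph on the $n$ nodes, with degrees at most $\Delta\ge1$. Let $b\mathcal G$ be the architecture with $b$ channels of delay one in each direction of each edge. Throughout this section we assume that

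- $A$ is stable;
- each node has one scalar sensor and one scalar actuator;
- at most $\rho$ channels of $\mathcal P$ enter, and at most $\rho$ leave, any node.

Let $\mathcal W$ be the set of real matrices $S$ supported on the edges of $\mathcal G$, with spectral norm at most $\frac12$. For $S\in\mathcal W$, define

$$J_S(\mathbf\Phi)=\frac1n\big\|(I-z^{-1}S)\mathbf L-I\big\|_{\mathcal H_2}^2.$$

This is the variance per node of the local tracking error $u[t]-Su[t-1]-\delta_y[t]$, when $\delta_y$ is a unit white command entering through the sensors and $\delta_x=0$. The best guarantee that a single convex class can offer is

$$\varepsilon(b)=\inf_{\substack{\mathcal S\subseteq\operatorname{Resp}(b\mathcal G+\mathcal P)\\ \mathcal S\text{ a convex class}}}\ \sup_{S\in\mathcal W}\ \inf_{\mathbf\Phi\in\mathcal S}J_S(\mathbf\Phi).$$

One candidate is the locality and delay SLC

$$\mathbf L_{ij}\in z^{-\operatorname{dist}(i,j)}\mathcal{RH}_\infty\ \text{ if }\operatorname{dist}(i,j)\le d,\qquad \mathbf L_{ij}=0\ \text{ otherwise}.\tag{13}$$

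Finally, let $\nu(d)$ be the average number of other nodes within distance $d$ of a node.

**Theorem 3.** *Under the assumptions above, the following hold.*

*(a) For each $S\in\mathcal W$, some response in $\operatorname{Resp}(\mathcal G+\mathcal P)$ has $J_S=0$.*

*(b) For all integers $b,d\ge1$,*

$$\varepsilon(b)\ge\tfrac3{16}(4\Delta)^{-2d}\big(\nu(d)-2(\Delta b+\rho+1)^2\big).$$

*(c) Let $\mathcal G$ be the grid $\{1,\dots,\ell\}^D$ with $D\ge2$. There are constants $c,C>0$, depending only on $D$ and $\rho$, such that for $b\ge1$ and $\ell\ge Cb^{2/D}$,*

$$\exp(-Cb^{2/D})\le\varepsilon(b)\le\exp(-cb^{2/D}).$$

*The upper bound is achieved by an SLC of the form (13).*

For these problems on grids, no convex class improves on locality by more than a constant in the exponent. On graphs where $\nu(d)$ grows exponentially over the relevant range of $d$, part (b) shows that $\varepsilon(b)$ decays no faster than a power of $b$.

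### B. General Networks

We will use the following observation. Suppose a stable network of filters on $b\mathcal G$ has transfer matrix $\mathbf L$. Run the model (9) with $\hat u=u$, and set $\mathbf u=\mathbf L(\mathbf y-\hat{\mathbf y})$. The difference $x-\hat x$ evolves under the stable matrix $A$, independently of $u$. It drives the network, which in turn drives the stable model. This is a stabilizing implementation on $b\mathcal G+\mathcal P$, and its response has the block $\mathbf L$.

*Proof of Theorem 3(a).* The recursion $u[t]=Su[t-1]+v[t]$ is stable and runs on $\mathcal G$. Its transfer matrix is $\mathbf F_S=(I-z^{-1}S)^{-1}$, and $\mathbf L=\mathbf F_S$ gives $J_S=0$. ∎

*Proof of Theorem 3(b).* For stable $\mathbf X$, the Cauchy–Schwarz inequality gives $\|\mathbf X(2)\|_F^2\le\frac43\|\mathbf X\|_{\mathcal H_2}^2$. Since $\|S\|\le\frac12$,

$$nJ_S(\mathbf\Phi)=\|(I-z^{-1}S)(\mathbf L-\mathbf F_S)\|_{\mathcal H_2}^2\ge\tfrac3{16}\|\mathbf L(2)-\mathbf F_S(2)\|_F^2.\tag{14}$$

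Let $\mathcal S\subseteq\operatorname{Resp}(b\mathcal G+\mathcal P)$ be a convex class, and put $\kappa=\Delta b+\rho+1$. By Corollary 2, its matrices $\mathbf L(2)$ lie in an affine space $X_0+\mathcal E$ with $\dim\mathcal E\le n\kappa^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$ in the Frobenius inner product.

Let $S_0$ be the adjacency matrix of $\mathcal G$ divided by $2\Delta$, and let $F=\mathbf F_{S_0}(2)$. This matrix is symmetric. Its Neumann series has nonnegative terms, so $F_{ij}\ge(4\Delta)^{-d}$ whenever $\operatorname{dist}(i,j)\le d$.

Choose $S=\Sigma S_0\Sigma$, where $\Sigma$ is diagonal with independent uniform signs $\sigma_i$. Then $S\in\mathcal W$ and

$$\mathbf F_S(2)=\Sigma F\Sigma=\operatorname{diag}(F_{11},\dots,F_{nn})+\sqrt2\sum_{i<j}\sigma_i\sigma_jF_{ij}H_{ij}.$$

Here $H_{ij}$ has the entry $1/\sqrt2$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. The random variables $1$ and $\sigma_i\sigma_j$, $i<j$, are orthonormal, so

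$$\mathbb E\,\|\Pi(\mathbf F_S(2)-X_0)\|_F^2\ge2(4\Delta)^{-2d}\sum_{\substack{i<j\\ \operatorname{dist}(i,j)\le d}}\|\Pi H_{ij}\|_F^2.$$

The sum has $n\nu(d)/2$ terms. The $H_{ij}$ are orthonormal, so the squared norms of their projections onto $\mathcal E$ add up to at most $\dim\mathcal E$. The sum is therefore at least $n\nu(d)/2-n\kappa^2$.

Consequently, for some choice of signs, the squared distance from $\mathbf F_S(2)$ to $X_0+\mathcal E$ is at least $n(4\Delta)^{-2d}(\nu(d)-2\kappa^2)$. Inequality (14) completes the proof. ∎

### C. Grids

Relaying each measurement to every node within distance $d$ takes on the order of $d^D$ channels per link. To match the lower bound, we evaluate the filters at intermediate nodes. The following lemma is proved in Appendix B.

**Lemma 4.** *On a grid of dimension $D\ge2$, every $\mathbf L$ satisfying (13) is the transfer matrix of a stable network with at most $C_Dd^{D/2}$ channels of delay one on each directed link. The constant $C_D$ depends only on $D$.*

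*Proof of Theorem 3(c).* For the upper bound, take $d=\lfloor(b/C_D)^{2/D}\rfloor$. By Lemma 4 and the observation in Section V-B, (13) defines a convex class in $\operatorname{Resp}(b\mathcal G+\mathcal P)$. For each $S\in\mathcal W$ it contains the response with $\mathbf L=\sum_{t=0}^dz^{-t}S^t$. The cost of this response is

$$\tfrac1n\|S^{d+1}\|_F^2\le4^{-(d+1)}\le\exp(-cb^{2/D}).$$

For the lower bound, take $\Delta=2D$ and suppose $\ell\ge d$. From any node, each coordinate can be moved by up to $\lfloor d/(2D)\rfloor$ steps in at least one direction. Hence $\nu(d)\ge(d/(2D))^D-1$. Choose $d=\lceil C_1b^{2/D}\rceil$, with $C_1=C_1(D,\rho)$ large enough that this quantity is at least $2\kappa^2+1$ for all $b\ge1$. Part (b) gives $\varepsilon(b)\ge\frac3{16}(8D)^{-2d}$. A sufficiently large $C$ ensures both $\ell\ge d$ and the stated bound. ∎

## VI. Conclusion

We proved a converse to the system level approach for finite dimensional LTI controllers with a limited number of real-valued channels. Every convex class lies in the tangent class of a single controller. Each tangent class can be run with twice that controller's channels and one model of the plant, and this overhead is optimal among free parameterizations. For the tracking problems of Section V on large grids, locality gives the best exponent available to a cost-independent convex class, up to a constant factor.

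Two questions remain open. The theorem does not select the best $\Theta$ for a given architecture, so it does not solve the nonconvex problem over all of $\operatorname{Resp}(\mathcal A)$. It also gives no bound on the norms of the filters in (8). A bound uniform in the size of the network would be needed to extend the result to noisy or quantized channels.

## Appendix A: Spaces Spanned by Matrices of Rank One

We use a theorem of Lovász [22]. If a real matrix space $\mathcal L$ is spanned by matrices of rank one, then its maximal rank is the minimum of $\operatorname{codim}X+\dim Y$ over all subspaces $X,Y$ with $\mathcal LX\subseteq Y$. The trace estimate below is standard in operator scaling [23].

*Proof of Lemma 3.* Let $T_1,\dots,T_m$ be the values of $E_p$ at the standard unit vectors. In the standard orthonormal bases of the exterior powers,

$$\sum_lT_l^\top T_l=(m-p)I,\qquad \sum_lT_lT_l^\top=(p+1)I.$$

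Suppose $\mathcal LX\subseteq Y$, and let $\Pi_X,\Pi_Y$ be the orthogonal projections onto $X$ and $Y$. Then $T_l\Pi_X=\Pi_YT_l\Pi_X$, so

$$(m-p)\dim X=\sum_l\|T_l\Pi_X\|_F^2\le\sum_l\|\Pi_YT_l\|_F^2=(p+1)\dim Y.$$

Put $\theta=\dim X/e_p$. Since $(m-p)e_p=(p+1)e_{p+1}$, we obtain $\dim Y\ge\theta e_{p+1}$. Therefore

$$\operatorname{codim}X+\dim Y\ge(1-\theta)e_p+\theta e_{p+1}\ge\min(e_p,e_{p+1}),$$

and Lovász's theorem gives the claim. ∎

## Appendix B: Implementing Local Filters on a Grid

The construction adapts the familiar splitting of a parallel matrix-vector product into a broadcast and a summation.

*Proof of Lemma 4.* If $d=0$, no channels are needed. Let $d\ge1$. Split $\mathbf L$ into $2^D$ parts according to the orthant of $i-j$, assigning each entry to exactly one part. By symmetry, it suffices to treat the entries with $i-j\in I^D$, where $I=\{0,\dots,d\}$.

Call a finite set of nonnegative integer vectors a *tree* if it contains $0$ and each other element has a parent in the set, obtained by subtracting a unit vector. We claim that there are trees $X,Y$, each of size $O(d^{D/2})$, with $I^D\subseteq X+Y$. If $D=2k$, take

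$$X=I^k\times\{0\}^k,\qquad Y=\{0\}^k\times I^k.$$

If $D=2k+1$, put $h=\lceil\sqrt d\rceil$ and take

$$\begin{aligned}X&=I^k\times\{0,\dots,h-1\}\times\{0\}^k,\\ Y&=\big(\{0\}^k\times I\times\{0\}^k\big)\cup\big(\{0\}^k\times(I\cap h\mathbb Z)\times I^k\big).\end{aligned}$$

The inclusion follows by dividing the middle coordinate by $h$ with remainder. The size bound uses $k\ge1$.

Each node $j$ broadcasts its input along the tree $j+X$. Each node $i$ collects a sum along the tree $i-Y$, with every node of that tree adding what it receives to its own contribution and passing the result toward $i$. Both trees are restricted to the grid. They remain connected, because a parent lies coordinatewise between its child and the root.

For each pair $(i,j)$ in this part, choose one decomposition $i-j=\alpha+\beta$ with $\alpha\in X$ and $\beta\in Y$. The node $j+\alpha=i-\beta$ lies between $j$ and $i$, and hence in the grid. It receives the input of node $j$ with delay $\|\alpha\|_1$. It applies the filter $z^{\|i-j\|_1}\mathbf L_{ij}$, which is stable and proper by (13), and contributes the result to the sum for node $i$. The contribution arrives after a further $\|\beta\|_1$ steps. The two delays add up to $\|i-j\|_1$, so the resulting transfer function is $\mathbf L_{ij}$.

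The signal flow has no loops and all its filters are stable, so the network is stable. Any node receives broadcasts from at most $|X|$ sources and forwards sums for at most $|Y|$ destinations. Over all orthants, a directed link therefore carries at most $2^D(|X|+|Y|)\le C_Dd^{D/2}$ signals. ∎
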